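\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}\newtheorem{example}{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\End}{\mathfrak{E}}
\newcommand{\Aut}{\mathfrak{G}}

\title[Simultaneous stability of all statistics]{Simultaneous stability of all
statistics of a stationary sequence and species sampling laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\xi_n$ be a stationary sequence with a diffuse marginal $\mu$, and let
$\upsilon$ be the limit of its empirical distributions. We ask when all plug-in
estimators are asymptotically stable at once, with a bound free of their moduli
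of continuity, under small $\mu$-preserving perturbations of the data. The
worst-case discrepancy tends to the mass of the singular part of the law of
$\upsilon$ with respect to an associated species sampling law. Exact formulas
are also obtained for the whole sample path and for gross errors. Moreover, a
law that is quasi-invariant under all $\mu$-preserving automorphisms is
equivalent to an invariant probability. We prove this for every non-singular
action of the automorphism group, with a quantitative bound whose exponent has
optimal order.
\end{abstract}

\maketitle

\section{Introduction}

Let $\xi_1,\xi_2,\dots$ be stationary observations in a Polish space $E$, with
common law $\mu$ and empirical distributions $m_n$. Without ergodicity, the limit
of $m_n$ is a random measure $\upsilon$. We write $\Pi$ for its law, which is the
\emph{prior} of the model when the observations are exchangeable.

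Fern\'andez, Ferri and V\'azquez \cite{ffv} study the effect of replacing each
$\xi_n$ by $\theta(\xi_n)$, where $\theta:E\to E$ is measurable. They measure the
size of $\theta$ by the distance in probability between $\upsilon$ and
$\upsilon\circ\theta^{-1}$. They then bound the asymptotic change in the law of
an estimator $\tau(m_n)$ in terms of this size and of a modulus of continuity of
$\tau$. As in Hampel \cite{hamp} and Kr\"atschmer et al.\ \cite{ksz}, stability
is obtained from the regularity of the statistic.

We ask when it can be obtained from the model instead. \emph{For which stationary
sequences is there a stability bound that does not involve $\tau$?} When $\mu$ is
diffuse, an arbitrarily fine rounding of the data defeats any such bound
(Remark \ref{re:round}). We therefore consider the perturbations that preserve
$\mu$. In the ergodic case these do not move $\upsilon$, so the question is
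specific to the non-ergodic setting of \cite{ffv}.

Theorem \ref{th:asym} gives the answer. Keep the masses of the atoms of
$\upsilon$, redraw their locations independently from $\mu$, and spread the
remaining mass according to $\mu$. The law $\Pi^\sharp$ of the result is a
\emph{species sampling law} in the sense of Pitman \cite{pit}. As the size of the
perturbation tends to zero, the worst-case discrepancy tends to the mass of the
part of $\Pi$ that is singular to $\Pi^\sharp$. Thus a bound free of $\tau$
exists precisely when $\Pi\ll\Pi^\sharp$. We derive this from
Theorem \ref{th:path}, which concerns the whole sample path. That theorem also
treats \emph{gross errors}, for which the stable class is strictly larger: a
random finite number of the observed values may then have a singular joint law.

A related hypothesis, mentioned in passing in \cite{ffv}, is that the law of the
sequence be \emph{quasi-invariant} under $\theta$. Let $\Aut$ be the group of
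$\mu$-preserving automorphisms. By Kallenberg's theorem on symmetric random
measures \cite[Chapter 1]{kal}, the priors that are \emph{invariant} under $\Aut$
are the species sampling laws. Quasi-invariance has been studied for particular
priors, such as completely random measures \cite{il} and the Dirichlet process
\cite{ds}. The closest general results known to us concern permutation groups.
Nessonov \cite{nes} proved that every non-singular action of the full symmetric
group of $\N$ has an equivalent $\sigma$-finite invariant measure, and Tsankov
\cite{tsa} extended this to all non-archimedean Roelcke precompact Polish groups.
The group $\Aut$ is connected and lies outside that class.
Corollary \ref{co:qi} identifies the quasi-invariant laws of sequences.
Theorem \ref{th:action} shows that \emph{every} non-singular action of $\Aut$ has
an equivalent invariant \emph{probability} measure.

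Section \ref{sec:back} collects the tools, and Section \ref{sec:setup} introduces
the model. The sample path is treated in Section \ref{sec:path} and the plug-in
estimators in Section \ref{sec:asym}. Section \ref{sec:inv} deals with general
actions.

\section{Background}\label{sec:back}

\subsection{Comparing measures}
For finite measures $\rho,\rho'$ on a Polish space $Y$, put
\begin{gather*}
\tv(\rho,\rho')\triangleq\sup_B|\rho(B)-\rho'(B)|,\qquad
\mathscr A(\rho,\rho')\triangleq\int\sqrt{d\rho\,d\rho'},\\
\mathscr O(\rho,\rho')\triangleq\inf_{0\le f\le1}\{\rho f+\rho'(1-f)\}.
\end{gather*}
Here $\mathscr A$ is the Hellinger affinity. In the \emph{overlap} $\mathscr O$,
the infimum is the same over Borel and over continuous functions, so $\mathscr O$
is upper semicontinuous for weak convergence. It vanishes exactly when
$\rho\perp\rho'$. If $P,P'$ are probabilities and $\rho\le P$, then
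\begin{equation}\label{eq:overlap}
\tv(P,P')=1-\mathscr O(P,P')\ge\rho(Y)-\mathscr O(\rho,P').
\end{equation}

A Markov kernel preserves absolute continuity, does not increase $\tv$ and does
not decrease $\mathscr O$. We call it \emph{lossless} if its action on measures
is undone by the push-forward under some Borel map. A lossless kernel preserves
$\tv$, $\mathscr O$ and Lebesgue decompositions.

\begin{lemma}\label{le:cont}
Let $T_j:Y\to Y$ be Borel maps preserving a probability $Q$, and let $\rho\ll Q$
be finite. If $T_j$ tends to the identity in $\rho$-measure, then
$\tv(\rho\circ T_j^{-1},\rho)\to0$.
\end{lemma}

\begin{proof}
Write $\rho=fQ$. Replacing $f$ by $f\wedge c$ changes the distance by at most
$Q(f-f\wedge c)$, so we may take $f$ bounded. The density $f_j$ of
$\rho\circ T_j^{-1}$ satisfies $Q(gf_j)=Q((g\circ T_j)f)$, whence
$\|f_j\|_2\le\|f\|_2$. Taking $g$ bounded and continuous shows that $f_j\to f$
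weakly in $L^2(Q)$. Thus $\|f_j-f\|_2^2\le2\|f\|_2^2-2Q(f_jf)\to0$.
\end{proof}

\subsection{Measure-preserving maps}
Throughout, $(E,d)$ is a Polish metric space and $\mu$ is a diffuse probability
on it. Let $\End$ be the set of Borel maps $\theta:E\to E$ with
$\mu\circ\theta^{-1}=\mu$, and let $\Aut$ be the group of the bijective ones.
Maps that agree $\mu$-almost everywhere are identified. We use two sizes,
\begin{align*}
|\theta|&\triangleq\min\{\delta\ge0:\mu\{x:d(\theta x,x)>\delta\}\le\delta\},\\
|\theta|_0&\triangleq\mu\{x:\theta x\ne x\}.
\end{align*}
The first allows small errors in all the data together with gross errors in a
small fraction of them. The second allows only the gross errors.

Approximation by continuous functions shows that $|\theta_j|\to0$ if and only if
\begin{equation}\label{eq:L1}
f\circ\theta_j\to f\quad\text{in }L^1(\mu),\qquad\text{for every }f\in L^1(\mu).
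\end{equation}
With convergence in probability, $\Aut$ is a Polish group. Moreover, $(E,\mu)$ is
Borel isomorphic to $[0,1)$ with Lebesgue measure; see \cite[\S17.F]{kec} for both
facts. By \eqref{eq:L1}, the isomorphism respects convergence to the identity.

\subsection{Hypercontractivity}
Let $g$ be uniform on $\mathbb Z_2^N$. Let $\sigma$ be independent of $g$, with
independent bits equal to $1$ with probability $p\le1/2$. Bonami's inequality
\cite{bon}, see also \cite[Chapters 9 and 10]{od}, states that
$\Ex F(g)F(g+\sigma)\le\|F\|_{2-2p}^2$ for every real function $F$, the norm
referring to the uniform law. By H\"older's inequality,
\begin{equation}\label{eq:bonami}
\Ex F(g)F(g+\sigma)\le\|F\|_1^{2\alpha}\,\|F\|_2^{2-2\alpha},
\qquad\alpha\triangleq\frac p{1-p}.
\end{equation}

\section{Setup}\label{sec:setup}

Let $P$ be a law on $E^\N$ whose one-dimensional marginals are absolutely
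continuous with respect to $\mu$. We write $\xi_n$ for the coordinates and
$P_\theta$ for the law of $(\theta(\xi_n))_n$.

\begin{definition}
For $k\ge0$, let $P^{(k)}$ be the law obtained as follows. List the distinct
values of the sequence in order of appearance. Keep the first $k$, and replace
each of the others, wherever it occurs, by its own independent draw from $\mu$.
Put $P^\sharp\triangleq P^{(0)}$. Let $s_0(P)$ be the mass of the part of $P$
singular to $P^\sharp$, and $s_\infty(P)$ the mass of the part singular to every
$P^{(k)}$.
\end{definition}

\noindent\emph{Ties and marks.} Let $W\triangleq\N^\N\times E^\N$. We code a
sequence by $(z,x)\in W$, where the \emph{marks} $x_1,x_2,\dots$ are its distinct
values in order of appearance and $\xi_n=x_{z(n)}$. If there are finitely many
values, the list is completed by independent draws from $\mu$. This coding is a
lossless kernel, undone by $\Gamma(z,x)\triangleq(x_{z(n)})_n$. Let $R$ be the
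code of $P$. Under $R$ the marks are almost surely distinct, and the law of each
is absolutely continuous with respect to $\mu$.

For a finite measure $\rho$ on $W$, let $\rho_\theta$ be obtained by applying
$\theta$ to every mark. For $S\subseteq\N$, let $\rho^S$ be obtained by redrawing
the marks $x_i$, $i\in S$, independently from $\mu$. The code of $P^{(k)}$ is
$R^{(k,\infty)}$, and for $\theta\in\Aut$ the code of $P_\theta$ is $R_\theta$.
Every $\theta\in\End$ commutes with $\Gamma$ and preserves $R^\N$, so it
preserves $P^\sharp$.

\smallskip
\noindent\emph{Priors.} Let $\Pi$ be the law of a random probability measure
$\upsilon$ on $E$, with atoms of masses $p_1\ge p_2\ge\cdots\ge0$. Let
$\Pi_\theta$ be the law of $\upsilon\circ\theta^{-1}$, and let $\Pi^\sharp$ be the
law of
\begin{equation}\label{eq:species}
\sum_ip_i\delta_{X_i}+\Big(1-\sum_ip_i\Big)\mu,
\end{equation}
where the $X_i$ are i.i.d.\ with law $\mu$ and independent of $\upsilon$. Every
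$\theta\in\End$ preserves $\Pi^\sharp$. We write $s(\Pi)$ for the mass of the part
of $\Pi$ singular to $\Pi^\sharp$.

\begin{lemma}\label{le:exch}
Let $P=\int\nu^{\otimes\N}\,\Pi(d\nu)$. Then $s_0(P)=s(\Pi)$, and
$\tv(P,P_\theta)=\tv(\Pi,\Pi_\theta)$ for every Borel $\theta$.
\end{lemma}

\begin{proof}
The kernel $\nu\mapsto\nu^{\otimes\N}$ is lossless, since $\nu$ is the almost sure
limit of the empirical distributions. It sends $\Pi_\theta$ to $P_\theta$, so it
suffices to show that it sends $\Pi^\sharp$ to $P^\sharp$.

A sample from \eqref{eq:species} can be drawn in two steps. First give each index
$n$, independently, the label $i$ with probability $p_i$, or else a label of its
own. Then attach independent draws from $\mu$ to the labels. The first step is
Kingman's paintbox \cite{kin}, which also gives the law of the ties in a sample
from $\upsilon$. Hence the outcome has law $P^\sharp$.
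\end{proof}

\section{Robustness of the sample path}\label{sec:path}

The distance $\tv(P,P_\theta)$ is the supremum, over all $n$ and all Borel
statistics of the first $n$ observations, of the Prohorov distance between the
laws of the statistic before and after the perturbation. The next theorem
therefore describes when all estimators are robust simultaneously and uniformly
in the sample size. It will be proved by means of Proposition \ref{pr:exchange}.

\begin{theorem}\label{th:path}
Let $P$ be a law on $E^\N$ whose one-dimensional marginals are absolutely
continuous with respect to $\mu$. Then
\begin{align}
\lim_{\delta\downarrow0}\ \sup\{\tv(P,P_\theta):\theta\in\End,\ |\theta|\le\delta\}
&=s_0(P),\label{eq:weak}\\
\lim_{\delta\downarrow0}\ \sup\{\tv(P,P_\theta):\theta\in\End,\ |\theta|_0\le\delta\}
&=s_\infty(P).\label{eq:gross}
\end{align}
Both formulas remain true with $\Aut$ in place of $\End$. Moreover, if $P_s$ is
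the part of $P$ singular to $P^\sharp$, then
$\{\theta\in\Aut:P_s\perp P_\theta\}$ is a dense $G_\delta$ subset of $\Aut$.
\end{theorem}

Call a finite measure $\rho$ on $W$ \emph{$S$-regular} if $\rho\ll\rho^S$.

\begin{lemma}\label{le:reg}
\begin{itemize}
\item[$(i)$] $\rho$ is $S$-regular if and only if
$\rho\ll\lambda\otimes\mu^{\otimes S}$ for some finite measure $\lambda$ on
$\N^\N\times E^{\N\setminus S}$. In particular, regularity passes to subsets of
$S$ and to measures absolutely continuous with respect to $\rho$.
\item[$(ii)$] If $\rho$ is $S$-regular and $T$-regular, it is $(S\cup T)$-regular.
\end{itemize}
\end{lemma}

\begin{proof}
The measure $\rho^S$ has the product form in $(i)$. Conversely, if $\rho$ has
density $f$ with respect to $\lambda\otimes\mu^{\otimes S}$, then $\rho^S$ has
density $\int f\,d\mu^{\otimes S}$, and $f=0$ almost everywhere on the set where
this integral vanishes. For $(ii)$, kernels preserve absolute continuity, so
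$\rho\ll\rho^S\ll(\rho^T)^S=\rho^{S\cup T}$.
\end{proof}

Fix an integer $q\ge2$. Let $\beta$ be the law on $2^\N$ of the random set that
contains each integer independently with probability $1/q$. The next lemma
passes from regularity along such a sparse set to regularity along a cofinite
set. Its proof is a density argument in the manner of Steinhaus.

\begin{lemma}\label{le:cofinite}
Let $\rho$ be a finite measure on $W$, and let $S\mapsto\gamma_S$ be a bounded
kernel from $2^\N$ to $W$ such that each $\gamma_S$ is $S$-regular. Suppose that
\[
M\triangleq\beta(dS)\,\rho(dw)\qquad\text{and}\qquad
M'\triangleq\beta(dS)\,\gamma_S(dw)
\]
are not mutually singular. Then there are $k\ge0$, $S\subseteq\N$ and a Borel set
$B$ with $\rho(B)>0$ such that $\rho|_B$ is $(k,\infty)$-regular and
$\rho|_B\ll\gamma_S$.
\end{lemma}

\begin{proof}
Choose a Borel set $H$ with $M(H)>0$ and $M|_H=fM'$ for some density $f$. Denote
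its sections by $H_S\subseteq W$ and $H^w\subseteq2^\N$. The Borel
$\sigma$-algebra of $W$ is countably generated, so
\begin{equation}\label{eq:section}
\rho|_{H_S}=f(S,\cdot)\,\gamma_S\qquad\text{for $\beta$-almost every }S.
\end{equation}
If $\beta(H^w)>0$, martingale convergence gives a cylinder
$C=\{S:S\cap[1,k]=S_0\}$ with $\beta(H^w\mid C)>1-1/q$. There are countably many
cylinders, so a single $C$ serves all $w$ in a set $B_0$ with $\rho(B_0)>0$.

Colour the integers larger than $k$ independently and uniformly with $q$ colours.
For $1\le j\le q$, let $S_j$ be the union of $S_0$ and the $j$-th colour class.
Each $S_j$ has law $\beta(\cdot\mid C)$, so it almost surely satisfies the
identity in \eqref{eq:section}. By the union bound, each $w\in B_0$ belongs to
$B\triangleq\bigcap_{j=1}^qH_{S_j}$ with positive probability. By Fubini's theorem
we can fix a colouring for which $\rho(B)>0$ and $\rho|_B\ll\gamma_{S_j}$ for all
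$j$. The sets $S_j$ cover $(k,\infty)$, and Lemma \ref{le:reg} applies.
\end{proof}

Redrawing a sparse random set of coordinates is the basic operation in the theory
of noise sensitivity \cite{bks}. We now imitate it by a single map applied to all
the marks, while keeping a record of which marks were redrawn.

\begin{proposition}\label{pr:exchange}
Let $E=[0,1)$ with Lebesgue measure, and let $\varepsilon>0$. Let $\rho,\rho'$ be
finite measures on $W$ under which the marks are almost everywhere distinct.
\begin{itemize}
\item[$(i)$] If no nonzero restriction of $\rho$ is $(k,\infty)$-regular for any
$k$, there is $\theta\in\Aut$ with $|\theta|_0\le2/q$ and
$\mathscr O(\rho,\rho'_\theta)<\varepsilon$.
\item[$(ii)$] If no nonzero restriction of $\rho$ is $\N$-regular, there is
$\theta\in\Aut$ with $|\theta|\le2/q$ and
$\mathscr O(\rho,\rho'_\theta)<\varepsilon$.
\end{itemize}
\end{proposition}

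\begin{proof}
Cut $E$ into $q$ equal \emph{long} intervals, and each of these into $L$ equal
\emph{short} ones. Select each short interval independently with probability
$1/q$, and let $A$ be the union of those selected. Let $\theta$ permute the
selected intervals uniformly at random, by translations. In case $(i)$, let
$\theta$ be the identity off $A$. In case $(ii)$, let it also permute the
unselected intervals inside each long interval, uniformly and independently.
Then $\theta(A)=A$. The required bound on the size of $\theta$ holds when
$\mu(A)\le2/q$, an event whose probability tends to one as $L\to\infty$.

Put $\Lambda_A(z,x)\triangleq(\{i:x_i\in A\},z,x)$. Averaging over the finitely
many values of $(A,\theta)$, define measures on $2^\N\times W$ by
\[
M_L\triangleq\Ex[\rho\circ\Lambda_A^{-1}],\qquad
M'_L\triangleq\Ex[\rho'_\theta\circ\Lambda_A^{-1}].
\]
In case $(i)$, put $\gamma_S\triangleq(\rho')^S$. In case $(ii)$, obtain
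$\gamma_S$ from $(\rho')^S$ by also redrawing each mark $x_i$, $i\notin S$,
independently and uniformly in its long interval. In both cases $\gamma_S$ is
$S$-regular. We claim that $M_L\to M$ and $M'_L\to M'$ weakly, with $M,M'$ as in
Lemma \ref{le:cofinite}.

Fix distinct points $x_1,\dots,x_n$. For large $L$ they lie in different short
intervals. The indicators $1_A(x_i)=1_A(\theta x_i)$ are then independent with
mean $1/q$. Condition on their values. By the law of large numbers, the selected
intervals become equidistributed in $E$, and the unselected ones become
equidistributed in each long interval. The images of the permuted intervals
containing the $x_i$ are samples without replacement from these growing
populations. Hence the points $\theta x_i$ are asymptotically independent, with
the laws prescribed in the definition of $\gamma_S$. Integration over $(z,x)$
proves the claim.

Next, $M\perp M'$. In case $(i)$ this is immediate from
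Lemma \ref{le:cofinite}. In case $(ii)$ we have
$\gamma_S\le q^k\gamma_{S\cup[1,k]}$, so $\gamma_S$ is $[1,k]$-regular for every
$k$. The restriction supplied by Lemma \ref{le:cofinite} would then be both
$[1,k]$-regular and $(k,\infty)$-regular. It would be $\N$-regular, contrary to
the hypothesis.

Finally, let $f:2^\N\times W\to[0,1]$ be continuous. Using $f\circ\Lambda_A$ in
the definition of the overlap gives
\[
\Ex\,\mathscr O(\rho,\rho'_\theta)\le M_Lf+M'_L(1-f)\longrightarrow Mf+M'(1-f).
\]
The infimum of the limit over $f$ is $\mathscr O(M,M')=0$. Thus
$\Ex\,\mathscr O(\rho,\rho'_\theta)\to0$, and for large $L$ some value of $\theta$
meets both requirements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:path}]
\emph{Upper bounds.} Let $\theta_j\in\End$ with $|\theta_j|\to0$. The induced maps
of $E^\N$ preserve $P^\sharp$ and tend to the identity in $P$-measure. By
Lemma \ref{le:cont}, applied to $P-P_s$, we get
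$\limsup_j\tv(P,P_{\theta_j})\le s_0(P)$.

Now let $|\theta_j|_0\to0$. Write $R=R_\infty+\sum_{k\ge0}R_k$, where
$R_k\ll R^{(k,\infty)}$ and $R_\infty$ is singular to all these measures. The mass
of $R_\infty$ is $s_\infty(P)$. Fix $k$, and let $T_j$ apply $\theta_j$ only to
the marks $x_i$ with $i>k$. The maps $T_j$ preserve $R^{(k,\infty)}$ and tend to
the identity in $R$-measure. Therefore Lemma \ref{le:cont} gives
\[
\tv(R_k,(R_k)_{\theta_j})\le\tv(R_k,R_k\circ T_j^{-1})
+\sum_{i\le k}R\{\theta_jx_i\ne x_i\}\longrightarrow0.
\]
Sum over $k$ by dominated convergence and push forward by $\Gamma$. This yields
$\limsup_j\tv(P,P_{\theta_j})\le s_\infty(P)$.

\emph{Lower bounds.} We may take $E=[0,1)$. If $\rho\le R$ is $S$-regular, then
$\rho\ll\rho^S\le R^S$. Hence $R_\infty$ satisfies the hypothesis of
Proposition \ref{pr:exchange}$(i)$, and the code $R_s$ of $P_s$ satisfies that of
$(ii)$. Part $(i)$ with $\rho'=R$, together with \eqref{eq:overlap}, gives the
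lower bound in \eqref{eq:gross}, because $q$ and $\varepsilon$ are arbitrary.

The map $\theta\mapsto R_\theta$ is weakly continuous on $\Aut$. Hence the set
$\{\theta:\mathscr O(R_s,R_\theta)<\varepsilon\}$ is open. Given
$\theta_0\in\Aut$, part $(ii)$ with $\rho'=R_{\theta_0}$ provides elements
$\theta\circ\theta_0$ of this set with $|\theta|$ arbitrarily small. So the set is
dense, and Baire's theorem proves the last assertion. By \eqref{eq:overlap}, we
then have $\tv(P,P_\theta)\ge s_0(P)$ on a dense subset of $\Aut$. This completes
the proof of \eqref{eq:weak}.
\end{proof}

\begin{remark}[Invariant laws]\label{re:inv}
Let $\theta$ permute all the short intervals uniformly at random. The same
sampling argument gives $\Ex\rho_\theta\to\rho^\N$ weakly, whenever the marks are
distinct. Hence such a measure $\rho$ equals $\rho^\N$ if it is $\Aut$-invariant.
This is the classical symmetry principle recalled in the Introduction.
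\end{remark}

\begin{corollary}[Quasi-invariance]\label{co:qi}
Let $P$ be as in Theorem \ref{th:path}.
\begin{itemize}
\item[$(i)$] $P_\theta\ll P$ for all $\theta\in\Aut$ if and only if
$P\sim P^\sharp$.
\item[$(ii)$] $P_\theta\ll P$ for all Borel bijections with
$\mu\circ\theta^{-1}\sim\mu$ if and only if $P\sim P^\sharp$ and the sequence
almost surely takes finitely many values.
\end{itemize}
\end{corollary}

\begin{proof}
In $(i)$, sufficiency holds because $P^\sharp$ is invariant. Conversely, the
hypothesis applied to $\theta$ and $\theta^{-1}$ gives $P_\theta\sim P$. The last
assertion of Theorem \ref{th:path} then forces $P_s=0$, that is, $R\ll R^\N$. Let
$\rho$ be the restriction of $R^\N$ to the set where the density of $R$ is
positive. This set is invariant up to $R^\N$-null sets, so $\rho$ is invariant.
Since $R\sim\rho$, Remark \ref{re:inv} gives $R^\N\sim\rho^\N=\rho\sim R$.

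For $(ii)$ we may now assume $P=P^\sharp$. Given the ties, the distinct values
are i.i.d.\ with law $\mu$ under $P$, and with law $\mu\circ\theta^{-1}$ under
$P_\theta$. Finite powers of these two laws are equivalent. Their infinite powers
are singular as soon as $\mu\circ\theta^{-1}\ne\mu$.
\end{proof}

\section{Asymptotic stability}\label{sec:asym}

Let now $\xi$ be stationary with marginal $\mu$. Let $\upsilon$ be the conditional
law of $\xi_1$ given the shift-invariant $\sigma$-algebra, and let $\Pi$ be the
law of $\upsilon$. Fix a continuous gauge $\psi\ge1$ with $\mu\psi<\infty$. On the
set $\mathfrak M_1^\psi(E)$ of laws that integrate $\psi$, put
$d_\psi(\nu,\nu')\triangleq\pi(\nu,\nu')+|\nu\psi-\nu'\psi|$, where $\pi$ is the
Prohorov distance.

Let $\theta$ be Borel with $\mu(\psi\circ\theta)<\infty$. Theorem 1 of \cite{ffv},
applied to $\xi$ and to $(\theta(\xi_n))_n$, gives
\begin{equation}\label{eq:ffv}
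d_\psi(m_n,\upsilon)\to0,\qquad
d_\psi(m_n\circ\theta^{-1},\upsilon\circ\theta^{-1})\to0\qquad\text{almost surely}.
\end{equation}
We use the size introduced in \cite{ffv}, with the identity as modulus:
\[
\|\theta\|\triangleq\inf\{\delta>0:
P\{d_\psi(\upsilon,\upsilon\circ\theta^{-1})>\delta\}\le\delta\}.
\]
Writing $\mathscr L$ for laws, define the worst asymptotic discrepancy
\[
\Delta(\theta)\triangleq\sup_\tau\ \limsup_{n\to\infty}\
\pi\big(\mathscr L(\tau(m_n)),\mathscr L(\tau(m_n\circ\theta^{-1}))\big).
\]
Here $\tau$ runs over the uniformly $d_\psi$-continuous maps from
$\mathfrak M_1^\psi(E)$ to Polish metric spaces. For each single $\tau$, the upper
limit tends to zero with $\|\theta\|$, by \cite[Theorem 2]{ffv}.

\begin{theorem}[Simultaneous stability]\label{th:asym}
For every stationary sequence with diffuse marginal
$\mu\in\mathfrak M_1^\psi(E)$,
\[
\lim_{\delta\downarrow0}\ \sup\{\Delta(\theta):\theta\in\End,\ \|\theta\|\le\delta\}
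=s(\Pi),
\]
and the same holds with $\Aut$ in place of $\End$. In particular, the limit is
zero if and only if $\Pi\ll\Pi^\sharp$.
\end{theorem}

\begin{lemma}\label{le:delta}
$\Delta(\theta)=\tv(\Pi,\Pi_\theta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:ffv}, the upper limit in the definition of $\Delta(\theta)$ equals
$\pi(\Pi\circ\tau^{-1},\Pi_\theta\circ\tau^{-1})$, which is at most
$\tv(\Pi,\Pi_\theta)$. Conversely, let $K\subseteq\mathfrak M_1^\psi(E)$ be closed
and nonempty, and take $\tau=c\,d_\psi(\cdot,K)$ with $c>0$. Testing the Prohorov
distance on the set $\{0\}$ gives
\[
\Delta(\theta)\ge\Pi(K)-\Pi_\theta\{d_\psi(\cdot,K)<2/c\}.
\]
Let $c\to\infty$ and take the supremum over $K$. By inner regularity the result
is $\tv(\Pi,\Pi_\theta)$, since $d_\psi$ and $\pi$ generate the same Borel sets on
$\mathfrak M_1^\psi(E)$, see \cite[Section 2]{ffv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:asym}]
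Let $\theta_j\in\End$ with $\|\theta_j\|\to0$. The maps
$\nu\mapsto\nu\circ\theta_j^{-1}$ on the space of all laws on $E$ preserve
$\Pi^\sharp$ and tend to the identity in $\Pi$-measure. Apply
Lemma \ref{le:cont} to the absolutely continuous part of $\Pi$. With
Lemma \ref{le:delta}, this gives $\limsup_j\Delta(\theta_j)\le s(\Pi)$.

For the converse, apply Theorem \ref{th:path} to
$\int\nu^{\otimes\N}\,\Pi(d\nu)$, whose marginals equal $\mu$. By
Lemmas \ref{le:exch} and \ref{le:delta}, there are $\theta_j\in\Aut$ with
$|\theta_j|\to0$ and $\Delta(\theta_j)\ge s(\Pi)$. It remains to show that
$\|\theta_j\|\to0$. For $f\in L^1(\mu)$, \eqref{eq:L1} yields
\[
\Ex|\upsilon(f\circ\theta_j)-\upsilon f|\le\mu|f\circ\theta_j-f|\to0.
\]
Use this for $\psi$ and for a countable convergence-determining family of bounded
continuous functions. Every subsequence then has a further subsequence along
which $d_\psi(\upsilon,\upsilon\circ\theta_j^{-1})\to0$ almost surely. Hence
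$\|\theta_j\|\to0$.
\end{proof}

\begin{example}
If $\upsilon$ is almost surely diffuse, then $\Pi^\sharp=\delta_\mu$ and
$s(\Pi)=P\{\upsilon\ne\mu\}$. For i.i.d.\ centred Gaussian returns multiplied by a
common, independent and non-degenerate volatility, we get $s(\Pi)=1$. For a
Dirichlet process with base law $\mu$, on the other hand, $\Pi=\Pi^\sharp$.
\end{example}

\begin{example}
Let $h:E\to\{-1,1\}$ satisfy $\mu h=0$, let $0\le\varepsilon_i\le1/2$, and let
$\eta$ be a fair sign. Given $\eta$, let the $X_i$ be independent with
$\mu$-densities $1+\eta\varepsilon_ih$, and put
$\upsilon=\sum_{i\ge1}2^{-i}\delta_{X_i}$. By Kakutani's theorem \cite{kak},
$s(\Pi)=0$ if $\sum_i\varepsilon_i^2<\infty$, and $s(\Pi)=1$ otherwise.
\end{example}

\begin{example}
Let $P$ be exchangeable with $\upsilon=(\delta_X+\delta_Y)/2$, where $X$ and $Y$
have law $\mu$ and $X\ne Y$ almost surely. Then $s_0(P)=s(\Pi)$ is the mass of the
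part of $\mathscr L(X,Y)$ singular to $\mu\otimes\mu$, which can be any number in
$[0,1]$. However, $P=P^{(2)}$, so $s_\infty(P)=0$. Thus \eqref{eq:weak} and
\eqref{eq:gross} define different classes of stable laws.
\end{example}

\begin{remark}[Rounding]\label{re:round}
Some restriction on $\theta$ is necessary. For every $\delta>0$ there is a Borel
map $\theta$ with countable range such that $d(\theta x,x)<\delta$ and
$|\psi(\theta x)-\psi(x)|<\delta$ for all $x$. Then $\|\theta\|\le2\delta$. The
range of $\theta$ carries $\upsilon\circ\theta^{-1}$, and it is almost surely
$\upsilon$-null because $\mu$ is diffuse. Hence $\Delta(\theta)=1$.
\end{remark}

\section{Invariant measures}\label{sec:inv}

The proof of Corollary \ref{co:qi} uses the marks of a sequence. We now show that
an equivalent invariant probability exists whatever the space on which the
perturbations act. In this section $E=[0,1)$, with the usual distance and
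Lebesgue measure.

A \emph{non-singular action} of $\Aut$ on a standard probability space $(Y,P_0)$
is a homomorphism $\theta\mapsto T_\theta$ into the group of Borel automorphisms
that preserve the class of $P_0$, taken modulo null sets. It defines an
orthogonal representation on the real space $L^2(P_0)$,
\[
U_\theta v\triangleq
\Big(\frac{d(P_0\circ T_\theta^{-1})}{dP_0}\Big)^{1/2}\,v\circ T_\theta^{-1}.
\]
This representation preserves nonnegative functions. It is strongly continuous,
because every homomorphism from $\Aut$ to a separable topological group is
continuous \cite{bbm}.

\begin{theorem}\label{th:action}
Every non-singular action of $\Aut$ on $(Y,P_0)$ preserves a probability measure
equivalent to $P_0$. Moreover, for every probability $P\ll P_0$ there is an
invariant probability $Q\ll P_0$ such that, for all $0<\delta\le1/2$,
\begin{equation}\label{eq:quant}
\mathscr A(P,Q)\ge a(\delta)^{\lceil\log_2(1/\delta)\rceil/\delta},\qquad
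a(\delta)\triangleq\inf_{|\theta|\le\delta}\mathscr A(P,P\circ T_\theta^{-1}).
\end{equation}
As $\delta\to0$, the exponent is optimal up to a constant factor.
\end{theorem}

Fix $\ell\ge1$. Let $I_1,\dots,I_q$ be the dyadic intervals of length $1/q$, where
now $q=2^\ell$, and let $\mathfrak H\subset\Aut$ be the subgroup preserving each
of them. For $g\in\Aut$, consider the matrix
$D(g)\triangleq(\mu(gI_i\cap I_j))_{i,j}$. Let $D_*$ be the matrix with all
entries $q^{-2}$. The description of double cosets by such matrices is standard
in the representation theory of $\Aut$, see Neretin \cite{ner}. We prove the part
that we need.

\begin{lemma}\label{le:coset}
Let $w\in L^2(P_0)$ be $\mathfrak H$-invariant and put
$\varphi(g)\triangleq\langle U_gw,w\rangle$. There is a constant $c$ such that
$\varphi(g_n)\to c$ whenever $D(g_n)\to D_*$.
\end{lemma}

\begin{proof}
Suppose $D(g)=D(g')$. Choose $h\in\mathfrak H$ that maps each set
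$I_i\cap g'^{-1}I_j$ onto $I_i\cap g^{-1}I_j$, up to null sets. Then
$g'h^{-1}g^{-1}\in\mathfrak H$, so $\varphi(g)=\varphi(g')$. Let $c$ be the value
of $\varphi$ on $\{D=D_*\}$.

Let $D(g_n)\to D_*$, and put $b_{ij}=\min\{D(g_n)_{ij},q^{-2}\}$. Keep $g_n$ on a
subset of $I_i\cap g_n^{-1}I_j$ of measure $b_{ij}$, for all $i,j$. The unused
part of $I_i$ in the domain has measure $\sum_j(q^{-2}-b_{ij})$, and the unused
part of $I_j$ in the range has measure $\sum_i(q^{-2}-b_{ij})$. Matching pieces of
measure $q^{-2}-b_{ij}$ produces $g_n'\in\Aut$ with $D(g_n')=D_*$ and
$|g_n'^{-1}g_n|_0\to0$. Hence
$|\varphi(g_n)-c|\le\|w\|\,\|U_{g_n'^{-1}g_n}w-w\|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:action}]
Write $P=v^2P_0$ with $v\ge0$, so that
$\mathscr A(P,P\circ T_\theta^{-1})=\langle U_\theta v,v\rangle$. Take
$\ell=\lceil\log_2(1/\delta)\rceil$. Let $w$ be the projection of $v$ on the
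$\mathfrak H$-invariant vectors. It lies in the closed convex hull of
$\{U_hv:h\in\mathfrak H\}$, so $w\ge0$ and $\|w\|\le1$. If $|g|_0\le\delta$ and
$h,h'\in\mathfrak H$, then $|h'gh|\le\delta$, since the intervals $I_i$ have
length at most $\delta$. Consequently
\begin{equation}\label{eq:local}
\langle U_gw,w\rangle\ge a(\delta)\qquad\text{whenever }|g|_0\le\delta.
\end{equation}

\emph{Averaging over finite groups.} Identify $x\in E$ with
$(b,t)\in\mathbb Z_2^\ell\times[0,1)$, where $b$ consists of the first $\ell$
binary digits of $x$ and $t$ of the others. Let $\mathfrak K_n$ be the group of
maps $(b,t)\mapsto(b+\sigma(t),t)$, where $\sigma:[0,1)\to\mathbb Z_2^\ell$ is
constant on the dyadic intervals of length $2^{-n}$. These groups increase with
$n$, and $\mathfrak K_n\cong\mathbb Z_2^{\ell2^n}$. Let $w_n$ be the average of
$U_gw$ over $g\in\mathfrak K_n$. The vectors $w_n$ are the projections of $w$ on
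decreasing subspaces, so they converge in norm to some $u\ge0$.

Let $\sigma\in\mathfrak K_n$ have independent bits equal to $1$ with probability
$p=\delta/(2\ell)$. As $n\to\infty$, its size $|\sigma|_0$ converges in
probability to $1-(1-p)^\ell\le\delta/2$. Since
$\langle U_\sigma w,w\rangle\ge0$, \eqref{eq:local} gives
$\liminf_n\Ex\langle U_\sigma w,w\rangle\ge a(\delta)$.

For $y\in Y$, define $F_y(g)\triangleq(U_gw)(y)$ on $\mathfrak K_n$. This function
is nonnegative, so $\|F_y\|_1=w_n(y)$. Also
$\int\|F_y\|_2^2\,P_0(dy)=\|w\|^2\le1$. With $g$ uniform and independent of
$\sigma$, \eqref{eq:bonami} and H\"older's inequality yield
\[
\Ex\langle U_\sigma w,w\rangle=\int\Ex\,F_y(g)F_y(g\sigma)\,P_0(dy)
\le\|w_n\|^{2\alpha}\|w\|^{2-2\alpha}\le\|w_n\|^{2p}.
\]
Therefore
\begin{equation}\label{eq:u}
\|u\|\ge a(\delta)^{1/(2p)}=a(\delta)^{\ell/\delta}.
\end{equation}

\emph{Invariance.} Fix $\theta\in\Aut$, and let $g,g'$ be independent and uniform
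in $\mathfrak K_n$. Then
$\langle U_\theta w_n,w_n\rangle=\Ex\,\varphi(g'^{-1}\theta g)$. The $(i,j)$ entry
of $D(g'^{-1}\theta g)$ is $\mu(\theta gI_i\cap g'I_j)$. Given $g$, it is a sum of
$2^n$ independent terms in $[0,2^{-n}]$, one for each dyadic interval of values
of $t$, and its mean is $\mu(\theta gI_i)/q=q^{-2}$. So
$D(g'^{-1}\theta g)\to D_*$ in probability. Lemma \ref{le:coset} gives
$\langle U_\theta u,u\rangle=c$ for every $\theta$, the identity included. It
follows that $U_\theta u=u$.

The invariant vector $u$ lies in the closed convex hull of the orbit of $v$.
Hence it is the projection of $v$ on the $\Aut$-invariant vectors, and it does
not depend on $\delta$. By continuity $a(\delta)>0$ for small $\delta$, so
$u\ne0$. The probability $Q=u^2P_0/\|u\|^2$ is invariant, and
$\mathscr A(P,Q)=\langle v,u\rangle/\|u\|=\|u\|$. Now \eqref{eq:u} is
\eqref{eq:quant}.

\emph{Equivalence.} Invariant probabilities are closed under countable mixtures.
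So among those absolutely continuous with respect to $P_0$ there is one, $Q_*$,
whose density is positive on a set $B$ of largest $P_0$-measure. If $P_0(B)<1$,
apply the above to $P=P_0(\cdot\mid Y\setminus B)$. The resulting $Q$ charges
$Y\setminus B$, and $(Q+Q_*)/2$ contradicts maximality. Thus $Q_*\sim P_0$.

\emph{Optimality.} Let $k=\lceil\delta^{-1/2}\rceil$, and let $\Aut$ act
coordinatewise on $(E^k,\mu^{\otimes k})$. By the averaging in
Remark \ref{re:inv}, the only admissible $Q$ is $\mu^{\otimes k}$. For
$1\le i\le k$ put
\[
v_i(x)\triangleq\sqrt{2k}\,|\sin(\pi kx)|\,1_{[(i-1)/k,\,i/k)}(x),
\]
and let $P=\bigotimes_iv_i^2\mu$. By the Cauchy--Schwarz inequality,
\[
\mathscr A(P,Q)=\prod_i\mu v_i\le k^{-k/2}
\le\exp\big(-\tfrac14\delta^{-1/2}\log(1/\delta)\big).
\]
Each $v_i$ is bounded by $\sqrt{2k}$ and has Lipschitz constant
$\pi k\sqrt{2k}$. For each $x$, at most two of the differences
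$v_i(\theta x)-v_i(x)$ are nonzero. So, for $|\theta|\le\delta$,
\[
\sum_i\big(1-\langle v_i\circ\theta,v_i\rangle\big)
=\frac12\sum_i\|v_i\circ\theta-v_i\|_2^2
\le2\pi^2k^3\delta^2+2k\delta=O(\sqrt\delta).
\]
Hence $a(\delta)=\inf_\theta\prod_i\langle v_i\circ\theta,v_i\rangle
\ge1-O(\sqrt\delta)$. For small $\delta$, any exponent valid in \eqref{eq:quant}
is therefore at least a constant multiple of $\delta^{-1}\log(1/\delta)$.
\end{proof}

\section{Concluding Remarks}

In \cite{ffv}, a perturbation of exchangeable data is interpreted as a change of
the prior. By Corollary \ref{co:qi} and the proof of Lemma \ref{le:exch}, a prior
with mean $\mu$ keeps its null sets under all of $\Aut$ if and only if it is
equivalent to $\Pi^\sharp$. In particular, the diffuse part of $\upsilon$ must
then be a multiple of $\mu$. If instead $\Pi\perp\Pi^\sharp$, a generic
$\theta\in\Aut$ moves $\Pi$ to a singular prior. The perturbation is then detected
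with certainty from an infinite record, although it changes the law of no single
observation.

It matters here that the perturbations are merely measurable. Shavgulidze's
measures on diffeomorphism groups \cite{sha} yield non-degenerate priors on
densities that are quasi-invariant under all sufficiently smooth diffeomorphisms.

Finally, $\Aut$ is a L\'evy group \cite{gp}. For a Borel action of such a group,
defined at every point, each invariant probability is carried by the fixed points
\cite{gtw}. By Theorem \ref{th:action}, for $\Aut$ the same is true of each
quasi-invariant probability.

\end{document}
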